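# Sharp Error Floors and Exact Convergence of the Conjugate Gradient Method for Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) is trained by seeking a local Nash equilibrium (LNE) of a two-player game. Naganuma and Iiduka proposed a stochastic conjugate gradient (CG) method for this problem. Their bound for constant learning rates contains a term proportional to the cap $\beta\le 1/2$ on the CG parameters, and this error floor does not vanish with the learning rate or the gradient noise. Here, we determine how large the floor really is. Under their hypotheses, and for every $\beta<1$, we find its optimal constant, show that it vanishes with the noise for the Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP) parameters, and remove it by a one-line correction. For a class of games that includes nonconvex–Polyak–Łojasiewicz minimax problems, we bound the squared gradient norm itself, without assuming bounded iterates. With batch size $m$, the worst-case floor is $\Theta(m^{-1})$ for arbitrary parameters, but only $\Theta(m^{-2})$ for the unmodified FR method with $\beta\le1/2$. Finally, under symmetric noise, this FR method has no floor and attains the rate $O(N^{-1/2})$ in $N$ iterations at every fixed batch size.

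**Table 1.** Error floors, i.e., what remains of the bounds when $N\to\infty$ and then the learning rates tend to zero.

| Method | Cap | Variational inequality (Theorem 3.1) | Squared gradient norm (Theorem 3.2) |
|---|---|---|---|
| Algorithm 1, any rule [NI23] | $\beta\le1/2$ | $2\beta CK$ | see Example 4.2 |
| Algorithm 1, any rule | $\beta<1$ | $\frac{\beta}{2-\beta}CK$ (optimal) | $\Theta(m^{-1})$ |
| Algorithm 1, FR, PRP, or their hybrid | $\beta<1$ | $O(m^{-1/2})$ | $O(m^{-1})$ |
| Algorithm 1, FR | $\beta\le1/2$ | $O(m^{-1/2})$ | $\Theta(m^{-2})$; $0$ for symmetric noise |
| Algorithm 2, any rule | $\beta<1$ | $0$ | $0$ |

$C$ and $K$ bound the iterates and the stochastic gradients. Section 3.1 gives the smoothness and moment conditions behind the dependence on $m$. The lower bounds are in Section 4.

## 1 Introduction

GANs [Goo+14] fit a generative model by letting a generator play against a discriminator. Heusel et al. [Heu+17] studied training as the search for a stationary LNE, with a separate learning rate for each player. Naganuma and Iiduka [NI23] replaced the gradient directions in this scheme by CG directions. Of the seven CG formulas they tested, FR gave the best scores with constant learning rates.

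Their main result [NI23, Theorem 3.1] concerns CG parameters in $[0,\beta]$ with $\beta\le1/2$. For a generator with constant learning rate $a$, it states, up to a shift of the index, that

$$
R_N:=\frac1N\sum_{n=0}^{N-1}\mathbb E\langle\theta_n-\theta,\nabla_\theta\mathcal L_G(\theta_n,w_n)\rangle
\le\frac{\|\theta_0-\theta\|^2}{2aN}+2K^2a+2\beta CK. \tag{1}
$$

### 1.1 Motivation

Inequality (1) raises two questions.

- Is the last term a property of the method or of the proof? At the cap $\beta=1/2$ used in [NI23], it equals $CK$, which already bounds $R_N$ by the Cauchy–Schwarz inequality.
- Does the method make the gradients small? This does not follow from (1). In fact, the claims on accumulation points and almost sure convergence in [NI23, Theorems 3.1(i) and 3.2(i)] fail as stated (Examples 4.2 and 4.4).

To our knowledge, other work has not answered these questions. The bounds of Sato and Iiduka [SI23] for adaptive methods in GANs have a similar floor. Alacaoglu et al. [Ala+20] avoid the floor for a *constant* momentum coefficient, whereas a CG parameter is correlated with the gradients it multiplies. Wang and Ye [WY20] train networks with FR momentum, but their theorems assume exact gradients. Jin et al. [Jin+19] analyze stochastic CG with variance reduction and a line search. Topollai and Choromanska [TC26] obtain an $O(N^{-1/2})$ rate for another gradient-dependent momentum, provided that its cap is $O(N^{-1/2})$.

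### 1.2 Contributions of this paper

All of our results allow a cap that does not tend to zero.

- We extend (1) to $\beta<1$ and reduce its floor to the optimal value $\beta CK/(2-\beta)$. For three standard formulas, we replace the floor by one that vanishes with the noise. A corrected step removes it for every formula (Theorem 3.1).
- We bound the gradients of both players in games that have a two time-scale potential (Theorem 3.2). The main finding is that the floor of the unmodified FR method is controlled by the *asymmetry* of the noise. With symmetric noise and diminishing learning rates, its gradients tend to zero almost surely (Theorem 3.3).
- We prove lower bounds for the constant $\beta/(2-\beta)$ and for the orders $m^{-1}$ and $m^{-2}$ (Section 4).

Several of our tools are known. Auxiliary iterates are standard for momentum methods [GFJ15], and the corrected step is in the spirit of error feedback [SCJ18]. The potential abstracts a Lyapunov function used for gradient descent ascent [Yan+22]. Averaging by a Poisson equation is classical [BMP90]. Noise symmetry is known to matter for gradient clipping [CWH20] and, on quadratics, for Adam [Der+25]. The new ingredient is that the Poisson equation of the FR recursion reduces to a scalar integral equation, whose solution defines a monotone map when $\beta\le1/2$ (Lemma A.2).

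## 2 Mathematical Preliminaries

### 2.1 Problem formulation

Let $z=(\theta,w)\in\mathbb R^\Theta\times\mathbb R^W$, and let $i\in\{G,D\}$ index the generator and the discriminator.

**Assumption 2.1.**

(A1) The losses $\mathcal L_G$ and $\mathcal L_D$ are continuously differentiable. We write $F=(F^G,F^D):=(\nabla_\theta\mathcal L_G,\nabla_w\mathcal L_D)$.

(A2) The mini-batches $\xi,\xi_0,\xi_1,\dots$ are independent and identically distributed, and the stochastic gradient $g=(g^G,g^D)$ satisfies $\mathbb E\,g(z,\xi)=F(z)$ for all $z$.

**Problem 2.1.** Find a stationary LNE, i.e., a point $z^*$ with $F(z^*)=0$.

For iterates $z_n$, we write $g_n:=g(z_n,\xi_n)$ and $F_n:=F(z_n)$. Expectation conditional on $\xi_0,\dots,\xi_{n-1}$ is denoted by $\mathbb E_n$. A pair of scalars acts on a pair of vectors by $qd:=(q^Gd^G,q^Dd^D)$. We drop the superscript in computations that involve one player.

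### 2.2 Conjugate gradient methods

Each player forms the directions

$$
d_n:=-g_n+\beta_nd_{n-1},\qquad d_{-1}:=0. \tag{2}
$$

Fix $\beta\in[0,1)$ and put $H:=1/(1-\beta)$. A rule is *admissible* if $\beta_n\in[0,\beta]$ is a measurable function of $\xi_0,\dots,\xi_n$. We set $\beta_{-1}=\beta_0=0$. Every CG formula [HZ06] is admissible after clipping to $[0,\beta]$. In particular,

$$
\beta_n^{\rm FR}:=B(\|g_{n-1}\|,\|g_n\|),\qquad B(r,s):=\min\{s^2/r^2,\beta\},\qquad B(0,s):=0,
$$

$$
\beta_n^{\rm PRP}:=\min\left\{\frac{\max\{\langle g_n,g_n-g_{n-1}\rangle,0\}}{\|g_{n-1}\|^2},\beta\right\},
$$

with $\beta_n^{\rm PRP}:=0$ if $g_{n-1}=0$. Their hybrid is $\min\{\beta_n^{\rm FR},\beta_n^{\rm PRP}\}$. The FR rule of [NI23] is the case $\beta=1/2$.

### 2.3 Relationship between conjugate gradient methods and weighted gradient methods

Given a horizon $N$, define weights backward by $h_{N-1}:=1$ and $h_{n-1}:=1+\beta_nh_n$. Then $1\le h_n\le H$, and (2) gives

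$$
(h_{n-1}-1)d_{n-1}-h_nd_n=h_ng_n. \tag{3}
$$

Hence $\sum_{n<N}d_n=-\sum_{n<N}h_ng_n$. For the momentum method, the weights are deterministic. For CG methods, $h_n$ depends on $g_n$ and on later gradients, so $h_ng_n$ can have a nonzero mean even when $F_n=0$.

## 3 Conjugate Gradient Method for Local Nash Equilibrium Problem

Algorithm 1 is the method of [NI23]. Algorithm 2 differs from it only in the step and needs no additional gradient evaluations.

**Algorithm 1 (CG method).** For $n=0,1,\dots$, compute $d_n^G$ and $d_n^D$ by (2) and set

$$
\theta_{n+1}:=\theta_n+a_nd_n^G,\qquad w_{n+1}:=w_n+b_nd_n^D.
$$

**Algorithm 2 (corrected CG method).** Keep (2), but in the two updates above replace $d_n^i$ by

$$
(1-\beta_n^i)d_n^i+(\beta_{n-1}^i-\beta_n^i)d_{n-1}^i.
$$

Throughout, Assumption 2.1 holds, the rules are admissible, and $z_0$ and $a_n,b_n>0$ are deterministic.

### 3.1 Constant learning rate rule

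We state the first result for the generator and a fixed point $\theta\in\mathbb R^\Theta$. The statement for the discriminator is obtained by exchanging the players.

**Assumption 3.1.** For all $n$:

(C1) $a_n=a$ and $b_n=b$.

(C2) $\mathbb E\|g_n^G\|^2\le K^2$.

(C3) $\|\theta_n-\theta\|\le C$ almost surely.

Conditions (C2) and (C3) are the bounds from which (1) is proved in [NI23], where $K$ and $C$ are called $\tilde K_1$ and $C_1$.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, and put*

$$
A_N:=\frac{\|\theta_0-\theta\|^2}{2aN}+H^3K^2a,\qquad V_N:=\frac1N\sum_{n=1}^{N-1}\mathbb E\|g_n^G-g_{n-1}^G\|.
$$

*For all $N\ge1$:*

(i) [Any rule] *Algorithm 1 satisfies $R_N\le A_N+\dfrac{\beta}{2-\beta}\,CK$.*

(ii) [FR, PRP, or their hybrid] *Algorithm 1 satisfies $R_N\le A_N+4HC\,V_N$.*

(iii) [Corrected step] *Algorithm 2 satisfies $R_N\le A_N$, even without (C3).*

For $\beta\le1/2$, part (i) divides the floor in (1) by at least three, while the coefficient of $K^2a$ stays at most $8$. For part (ii), suppose that $F$ is Lipschitz, the variance is at most $\sigma^2$, and (C2) holds for both players. The triangle inequality and Lemma A.1 then give $V_N\le2\sigma+O(a+b)$, so the floor is $O(m^{-1/2})$ for batch size $m$. Part (iii) gives $R_N\le O(N^{-1/2})$ for $a=N^{-1/2}$.

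Bounds on the gradients need more structure, because the iterates can cycle (Example 4.2).

**Assumption 3.2.** There are constants $\kappa,\sigma\ge0$ and $L>0$ such that, for all $z,z'$ and $i$:

(P1) Some differentiable function $U$, bounded below, satisfies $\nabla_wU=F^D$ and $\|\nabla_\theta U-F^G\|\le\kappa\|F^D\|$.

(P2) $\nabla U$ is $L$-Lipschitz, and $\mathbb E\|g^i(z,\xi)-g^i(z',\xi)\|\le L\|z-z'\|$.

(P3) $\mathbb E\|g(z,\xi)-F(z)\|^2\le\sigma^2$.

We call $U$ a two time-scale potential and put $\Delta:=U(z_0)-\inf U$. Such a potential exists for smooth nonconvex minimization, for nonconvex–Polyak–Łojasiewicz (PL) minimax problems, and for some general-sum games (Appendix C.1). Neither the iterates nor the gradients are assumed bounded.

To measure the asymmetry of the noise, define, for laws $P,P'$ on $\mathbb R^d$ with finite first moments,

$$
\varrho(P,P'):=\sup_{e,f}\int f(\|x\|,\langle x,e\rangle)\,(P-P')(dx).
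$$

Here, $e$ is a unit vector and $f\colon\mathbb R^2\to\mathbb R$ is $1$-Lipschitz for the maximum norm. Note that $\varrho(\operatorname{law}X,\operatorname{law}X')\le\mathbb E\|X-X'\|$. Let

$$
\delta_i:=\sup_z\varrho\big(\operatorname{law}g^i(z,\xi),\ \operatorname{law}(2F^i(z)-g^i(z,\xi))\big),\qquad\delta^2:=\delta_G^2+\delta_D^2.
$$

Thus $\delta=0$ whenever each player's noise has the same law as its negative. An example is Gaussian noise with any state-dependent covariance.

The following is our main result.

**Theorem 3.2.** *There is an absolute constant $c$ with the following property. Suppose that Assumption 3.2 and (C1) hold with $a=\tau b$ and*

$$
0<\tau\le1,\qquad\kappa\sqrt\tau\le\frac1{16H},\qquad Lb\le\frac{10^{-6}}{H^4}. \tag{4}
$$

*Then, for all $N\ge1$,*

$$
\frac1N\sum_{n=0}^{N-1}\mathbb E\big[\tau\|\nabla_\theta\mathcal L_G(z_n)\|^2+\|\nabla_w\mathcal L_D(z_n)\|^2\big]
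\le c\left(\frac{\Delta}{bN}+H^4L\sigma^2b+\mathcal E\right), \tag{5}
$$

*where $\mathcal E$ may be chosen as follows:*

(i) [Any rule] *$\mathcal E=\beta^2H^2\sigma^2$ for Algorithm 1.*

(ii) [FR] *$\mathcal E=\delta^2$ for Algorithm 1 when both players use FR and $\beta\le1/2$.*

(iii) [Corrected step] *$\mathcal E=0$ for Algorithm 2.*

When $\mathcal E=0$, taking $b$ proportional to $N^{-1/2}$ makes (5) $O(N^{-1/2})$. This applies to the unmodified FR method under symmetric noise, at any batch size. For general noise, mini-batching reduces $\delta^2$ faster than $\sigma^2=O(m^{-1})$.

**Proposition 3.1.** *Suppose that $g^i(z,\xi)-F^i(z)$ is the mean of $m$ independent copies of a centered vector $X=X^i(z)$. Let the bounds below be uniform in $z$ and $i$.*

(i) *If $\mathbb E\|X\|^3\le M^3$, then $\delta^2\le c'M^2m^{-4/3}$, where $c'$ is an absolute constant.*

(ii) *If $X=AY$, where $A$ is a matrix with $\|A\|_{\rm op}\le M$ and $Y$ is centered with identity covariance and $\mathbb E\|Y\|^4\le Q$, then $\delta\le40MQ^{5/8}m^{-1}$.*

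Part (i) is dimension-free. Part (ii) has the optimal order in $m$, but $Q$ grows with the dimension of $Y$. It applies to uniform sampling with replacement from any $R$ data points with uniformly bounded variance, since whitening then gives $\|Y\|^2\le R$.

### 3.2 Diminishing learning rate rule

**Assumption 3.3.**

(D1) $a_n=\tau b_n$, the sequence $(b_n)$ is nonincreasing, and (4) holds with $b=b_0$.

(D2) $(1-b_{n+1}/b_n)^2\le Lb_n$ for all $n$.

For example, $b_n=b_0(1+n/n_0)^{-\eta}$ satisfies (D2) if $\eta\in(0,1]$ and $n_0^2\ge1/(Lb_0)$.

**Theorem 3.3.** *Suppose that Assumptions 3.2 and 3.3 hold, and let $c$ and $\mathcal E$ be as in Theorem 3.2.*

(i) [Convergence] *If $\mathcal E=0$, $\sum b_n=\infty$, and $\sum b_n^2<\infty$, then $F(z_n)\to0$ almost surely. In particular, almost surely every accumulation point of $(z_n)$ is a stationary LNE.*

(ii) [Convergence rate] *For all $N\ge1$,*

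$$
\frac{\sum_{n<N}b_n\mathbb E[\tau\|F_n^G\|^2+\|F_n^D\|^2]}{\sum_{n<N}b_n}
\le c\left(\frac{\Delta+H^4L\sigma^2\sum_{n<N}b_n^2}{\sum_{n<N}b_n}+\mathcal E\right).
$$

Unlike the rates in [NI23, Theorem 3.2(ii)], this result does not require the CG parameters to decay.

## 4 Toy Examples

The examples below show what cannot be improved. They are verified in Appendix C.2.

### 4.1 General games

**Example 4.1 (the constant in Theorem 3.1(i) is optimal).** Let $\beta\in[0,1)$ and $C,K,b,\varepsilon>0$. There are a smooth game with exact gradients and an admissible rule with the following property. For all sufficiently small $a$, some run of Algorithm 1 satisfies Assumption 3.1 and

$$
\lim_{N\to\infty}R_N\ge\frac{\beta}{2-\beta}CK-\varepsilon.
$$

**Example 4.2 (bounded iterates do not imply stationarity).** Identify $\mathbb R^2$ with $\mathbb C$, and let

$$
\mathcal L_G=\langle\theta,w\rangle,\qquad\mathcal L_D=\tfrac12\big|w-(\mathrm i+|\theta|^2-1)\theta\big|^2.
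$$

Take exact gradients and $\beta=0$. For all $0<a\le b\le1/16$, Algorithm 1 has a bounded orbit on which $1\le\|\nabla_\theta\mathcal L_G\|\le5$.

Cycling in games is well known [HMC21]. We include this instance because [NI23, Theorem 3.1(i)] would give an accumulation point with $\|\nabla_\theta\mathcal L_G\|^2\le50a$, which is false for small $a$. In that proof, the subsequence depends on the comparison point $\theta$, which is then chosen from the limit of the subsequence. Inequality (1) is unaffected.

### 4.2 A quadratic game

Let $\mathcal L_G=\theta^2/2$ and $\mathcal L_D=w^2/2$ on $\mathbb R\times\mathbb R$. Take $z_0=0$, $g^D=w$, and $g^G=\theta+\zeta$, where $\zeta$ is centered with variance $\sigma^2$. Assumption 3.2 holds with $U=\|z\|^2/2$, $\kappa=0$, and $L=1$. The only stationary LNE is $0$.

**Example 4.3 (the floors in Theorem 3.2 are attained).** Run Algorithm 1 with $\beta\in(0,1/2]$ and with $a=b$ satisfying (4). Put $\Lambda:=\liminf_NN^{-1}\sum_{n<N}\mathbb E\theta_n^2$.

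(I) If $\zeta$ is Gaussian with $\sigma^2=1/m$ and $\beta_n^G=\beta\mathbf 1\{g^G_{n-1}<0\}$, then $\Lambda\ge\beta^2/(8\pi m)$.

(II) Let $\zeta$ be the centered mean of $m$ independent standard exponential variables, and use FR. There is $c_\beta>0$ such that $\Lambda\ge c_\beta m^{-2}$ for all sufficiently large $m$ and all $a\le1/m$.

**Example 4.4 (diminishing learning rates do not remove the floor).** Let $\zeta$ be drawn uniformly from the three samples $2,-1,-1$, and use FR with $\beta=1/2$. If $a_n\downarrow0$, $a_0\le1/12$, and $\sum a_n=\infty$, then the iterates of Algorithm 1 are bounded, but $\theta_n$ does not tend to $0$ in probability.

Thus the condition $\mathcal E=0$ cannot be dropped from Theorem 3.3(i). The example also contradicts [NI23, Theorem 3.2(i)], whose stability assumption we read as referring to the descent flows.

## 5 Conclusion

We determined the worst-case error floor of the stochastic CG method for LNE problems and showed how to remove it. For the FR rule, the floor of the squared gradient norm is $\Theta(m^{-2})$ in the worst case and zero under symmetric noise.

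The gradient bounds require a two time-scale potential, which we have not verified for practical networks. They match the known complexity of stochastic gradient descent ascent (Appendix C.1) and do not show that CG is faster. The absolute constants are conservative. We do not know whether Theorem 3.2(ii) holds for all $\beta<1$ or for the other standard CG formulas.

## Appendix A Lemmas

**Lemma A.1.** *For one player or for the pair, for $j\in\{1,2\}$, and for nonincreasing $\lambda_n\ge0$,*

$$
\sum_{n<N}\lambda_n\|d_n\|^j\le H^j\sum_{n<N}\lambda_n\|g_n\|^j.
$$

*Under (C2), $\mathbb E\|d_n^G\|^2\le H^2K^2$. A player who uses FR has $\|d_n\|\le\|g_n\|/(1-\sqrt\beta)\le2H\|g_n\|$.*

*Proof.* By (2), $\|d_n\|\le\sum_{k\le n}\beta^{n-k}\|g_k\|$. The Cauchy–Schwarz inequality gives $\|d_n\|^2\le H\sum_{k\le n}\beta^{n-k}\|g_k\|^2$. The first two claims follow by summation. Since $\min\{t^2,\beta\}\le t\sqrt\beta$ for $t\ge0$,

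$$
rB(r,s)\le\sqrt\beta\,s. \tag{6}
$$

The last claim follows from (2) and (6) by induction. $\square$

In Lemmas A.2–A.4, we assume $\beta\le1/2$. Let $P$ be a law on $\mathbb R^d$ with finite first moment, and let $S=\|X\|$ with $X\sim P$. Consider the equation

$$
\psi_P(r)=1+\mathbb E[B(r,S)\psi_P(S)],\qquad r\ge0. \tag{7}
$$

Its right side is a $\beta$-contraction on bounded measurable functions. It therefore has a unique bounded solution, and $1\le\psi_P\le2$. The solution is nonincreasing on $(0,\infty)$, because $B(\cdot,s)$ is. One can think of $\psi_P(r)$ as the expected weight of a gradient of norm $r$ when all later gradients have law $P$. Define

$$
\chi_P(r):=r\psi_P(r),\qquad T_P(x):=\psi_P(\|x\|)x,\qquad\Phi(P):=\int T_P\,dP.
$$

**Lemma A.2.** (i) *The map $T_P$ is odd and $2$-Lipschitz, and*

$$
\langle T_P(x)-T_P(y),x-y\rangle\ge\mathbb P\big(S\ge\max\{\|x\|,\|y\|\}\big)\,\|x-y\|^2.
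$$

(ii) *We have $\sup_r|\chi_P(r)-\chi_{P'}(r)|\le10\varrho(P,P')$ and $\|\Phi(P)-\Phi(P')\|\le14\varrho(P,P')$.*

*Proof.* (i) We omit the subscript $P$. For $s>0$, the function $r\mapsto rB(r,s)=\min\{s^2/r,\beta r\}$ has slope $\beta$ where $\beta r^2<s^2$ and slope in $[-\beta,0]$ beyond that point. For $s=0$, it vanishes. Its difference quotient between $t<r$ thus lies in $[-\beta\mathbf 1\{s<r\},\beta]$. Since $\beta\psi\le1$, equation (7) yields

$$
\mathbb P(S\ge r)\le\frac{\chi(r)-\chi(t)}{r-t}\le2\qquad(0\le t<r). \tag{8}
$$

Let $r=\|x\|$, $t=\|y\|$, and $\gamma=rt-\langle x,y\rangle\ge0$. Expanding gives

$$
\begin{aligned}
\|x-y\|^2&=(r-t)^2+2\gamma,\\
\langle T(x)-T(y),x-y\rangle&=(\chi(r)-\chi(t))(r-t)+(\psi(r)+\psi(t))\gamma,\\
\|T(x)-T(y)\|^2&=(\chi(r)-\chi(t))^2+2\psi(r)\psi(t)\gamma.
\end{aligned}
$$

The claims follow from (8) and $1\le\psi\le2$.

(ii) By (8), $\psi_P$ is locally Lipschitz on $(0,\infty)$, and $s|\psi_P'(s)|=|\chi_P'(s)-\psi_P(s)|\le2$ almost everywhere. Fix $r>0$ and put $f_r(s):=rB(r,s)\psi_P(s)$.

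- For $s\le\sqrt\beta r$, we have $f_r(s)=s\chi_P(s)/r$, so $|f_r'(s)|\le4s/r\le4\sqrt\beta$.
- For $s>\sqrt\beta r$, we have $f_r(s)=\beta r\psi_P(s)$, so $|f_r'(s)|\le2\beta r/s\le2\sqrt\beta$.

Hence $f_r$ is $4\sqrt\beta$-Lipschitz on $[0,\infty)$. Let $\Gamma:=\sup_r|\chi_P(r)-\chi_{P'}(r)|$. This is finite, because (6) and (7) give $0\le\chi_P(r)-r\le2\mathbb ES$, and likewise for $P'$. By (7),

$$
\chi_P(r)-\chi_{P'}(r)=\int f_r(\|x\|)\,(P-P')(dx)+\int rB(r,\|x\|)(\psi_P-\psi_{P'})(\|x\|)\,P'(dx).
$$

Using (6) in the last integral gives $\Gamma\le4\sqrt\beta\,\varrho(P,P')+\sqrt\beta\,\Gamma$. Since $\beta\le1/2$, we obtain $\Gamma\le10\varrho(P,P')$.

For a unit vector $e$, we have $\langle T_P(x),e\rangle=f(\|x\|,\langle x,e\rangle)$ with $f(r,t)=t\psi_P(r)$. On the convex cone $\{|t|\le r\}$, this function is continuous and its partial derivatives are bounded by $2$. It is thus $4$-Lipschitz there for the maximum norm, and it extends to $\mathbb R^2$ with the same constant. Therefore,

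$$
\|\Phi(P)-\Phi(P')\|\le\Big\|\int T_P\,d(P-P')\Big\|+\Gamma\le14\varrho(P,P').\qquad\square
$$

**Lemma A.3.** *Let $P=\operatorname{law}(\mu+\zeta)$ and $P^-=\operatorname{law}(\mu-\zeta)$, where $\mu\in\mathbb R^d$ and $\zeta$ is integrable. There is a vector $\tilde\Phi$ with*

$$
\|\Phi(P)-\tilde\Phi\|\le7\varrho(P,P^-),\qquad\|\tilde\Phi\|\le2\|\mu\|,\qquad\langle\tilde\Phi,\mu\rangle\ge\tfrac14\|\mu\|^2.
$$

*Proof.* Put $\tilde P:=(P+P^-)/2$ and $\tilde\Phi:=\Phi(\tilde P)$. The first bound follows from Lemma A.2(ii), since $\varrho(P,\tilde P)=\varrho(P,P^-)/2$.

We can write $\tilde P=\operatorname{law}(\mu+Z)$ with $Z$ symmetric. As $T:=T_{\tilde P}$ is odd,

$$
\tilde\Phi=\tfrac12\mathbb E[T(Z+\mu)-T(Z-\mu)].
$$

Let $Z'$ be an independent copy of $Z$, and put $M(x):=\max\{\|\mu+x\|,\|\mu-x\|\}$. Lemma A.2(i) gives $\|\tilde\Phi\|\le2\|\mu\|$ and

$$
\langle\tilde\Phi,\mu\rangle\ge\|\mu\|^2\,\mathbb P\big(\|\mu+Z'\|\ge M(Z)\big).
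$$

The two events $\{\|\mu\pm Z'\|\ge M(Z)\}$ are equally likely. Their union is $\{M(Z')\ge M(Z)\}$, which has probability at least $1/2$. Each therefore has probability at least $1/4$. $\square$

Given scalars $q_0,\dots,q_N\in[0,H-1]$ for each player, we associate with Algorithm 1 the vectors

$$
v_n:=q_nd_{n-1}-(1+q_{n+1})d_n. \tag{9}
$$

**Lemma A.4.** *Suppose that Assumption 3.2 holds and that player $i$ uses FR in Algorithm 1. Let $P(z)$ be the law of $g^i(z,\xi)$. For this player, set $\psi_n:=\psi_{P(z_n)}$, $r_n:=\|g_n\|$, $q_0:=0$, and $q_n:=\psi_n(r_{n-1})-1$. Then $v_n=\bar v_n+\epsilon_n$, where*

$$
\mathbb E_n\bar v_n=\Phi(P(z_n)),\qquad\|\epsilon_n\|\le40L\|z_{n+1}-z_n\|.
$$

*Proof.* Equation (7) gives $\psi_n\le H$, so $q_n\in[0,H-1]$. By (2) and (9), we can take

$$
\bar v_n:=\psi_n(r_n)g_n+[q_n-\beta_n\psi_n(r_n)]d_{n-1},\qquad\epsilon_n:=[\psi_n(r_n)-\psi_{n+1}(r_n)]d_n.
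$$

For $n\ge1$, we have $\beta_n=B(r_{n-1},r_n)$, so (7) says that $\mathbb E_n[\beta_n\psi_n(r_n)]=q_n$. For $n=0$, we have $d_{-1}=0$. This proves the first claim.

Lemma A.1 gives $\|d_n\|\le4r_n$. Lemma A.2(ii) then gives $\|\epsilon_n\|\le40\varrho(P(z_n),P(z_{n+1}))$, and (P2) completes the proof. $\square$

The last lemma applies to both algorithms and every $\beta<1$. Put $s_n:=\|d_n\|+\|d_{n-1}\|$. Under Assumption 3.2, $F$ is Lipschitz, so $z_n$, $g_n$, and $d_n$ are square integrable by induction.

**Lemma A.5.** *Suppose that Assumptions 3.2 and 3.3 hold with $\tau=1$. Let $q_n\in[0,H-1]^2$ and $v_n$ be random, not necessarily adapted, and put $y_n:=z_n+b_nq_nd_{n-1}$. Suppose that, for some $\omega\ge0$ and all $n<N$,*

$$
y_{n+1}=y_n-b_nv_n-(b_n-b_{n+1})q_{n+1}d_n,\qquad\|v_n\|\le Hs_n, \tag{10}
$$

$$
\mathbb E\langle\nabla U(z_n),v_n\rangle\ge\tfrac18\mathbb E\|F_n\|^2-\omega-Lb_n\mathbb E\|d_n\|^2. \tag{11}
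$$

*Then*

$$
\mathbb EU(y_N)-\inf U+\frac1{16}\sum_{n<N}b_n\mathbb E\|F_n\|^2\le\Delta+\omega\sum_{n<N}b_n+49H^4L\sigma^2\sum_{n<N}b_n^2. \tag{12}
$$

*Proof.* We have $\|y_n-z_n\|\le Hb_ns_n$ and $\|y_{n+1}-y_n\|\le2Hb_ns_n$. Since $\nabla U$ is $L$-Lipschitz,

$$
U(y_{n+1})\le U(y_n)+\langle\nabla U(z_n),y_{n+1}-y_n\rangle+4LH^2b_n^2s_n^2.
$$

As $\kappa\le1$, (P1) gives $\|\nabla U\|\le2\|F\|$. By (D2),

$$
(b_n-b_{n+1})|\langle\nabla U(z_n),q_{n+1}d_n\rangle|\le2b_n\sqrt{Lb_n}\,H\|F_n\|\|d_n\|\le\frac{b_n}{32}\|F_n\|^2+32LH^2b_n^2\|d_n\|^2.
$$

Now insert (10), take expectations, apply (11), and sum, noting that $y_0=z_0$. Since $\sum b_n^2s_n^2\le4\sum b_n^2\|d_n\|^2$, the terms containing $d_n$ total at most

$$
49LH^2\sum_{n<N}b_n^2\mathbb E\|d_n\|^2\le49LH^4\sum_{n<N}b_n^2(\mathbb E\|F_n\|^2+\sigma^2),
$$

by Lemma A.1 and (P3). Finally, $49LH^4b_n\le1/32$ and $\frac18-\frac1{32}-\frac1{32}=\frac1{16}$. $\square$

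## Appendix B Proofs of Theorems 3.1–3.3 and Proposition 3.1

### B.1 Outline and proof of Theorem 3.1

We first derive one inequality for the vectors (9) and then choose $q_n$ to suit each rule. All quantities refer to the generator.

*Proof of Theorem 3.1.* Put $u_n:=\theta_n-\theta$. By (A2), $NR_N=\sum_{n<N}\mathbb E\langle u_n,g_n\rangle$. For Algorithm 1, $u_{n+1}=u_n+ad_n$, and hence

$$
\langle u_n,v_n\rangle=\frac{\|u_n\|^2-\|u_{n+1}\|^2}{2a}+q_n\langle u_n,d_{n-1}\rangle-q_{n+1}\langle u_{n+1},d_n\rangle+a\big(q_{n+1}+\tfrac12\big)\|d_n\|^2.
$$

Summing and completing the square in $u_N$ gives

$$
\sum_{n<N}\langle u_n,v_n\rangle\le\frac{\|u_0\|^2}{2a}+a\sum_{n<N}\big(q_{n+1}+\tfrac12\big)\|d_n\|^2+\frac a2q_N^2\|d_{N-1}\|^2. \tag{13}
$$

(i) Take $q_n=h_{n-1}-1$. Then $q_N=0$, and $v_n=h_ng_n$ by (3). Lemma A.1 and (13) give $\sum\mathbb E[h_n\langle u_n,g_n\rangle]\le NA_N$. For $\lambda:=2/(H+1)\le1$, we have

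$$
|1-\lambda h_n|\le\frac{H-1}{H+1}=\frac\beta{2-\beta}.
$$

Write $1=\lambda h_n+(1-\lambda h_n)$ and use $\mathbb E|\langle u_n,g_n\rangle|\le CK$ to obtain (i).

(ii) Put $r_n:=\|g_n\|$ and $e_n:=\|g_n-g_{n-1}\|$.

For FR, take $q_n=H-1$, so that $v_n/H=g_n+(\beta-\beta_n)d_{n-1}$. Since $H-\frac12+\frac12(H-1)^2=\frac12H^2$, inequality (13) gives $\sum\mathbb E\langle u_n,v_n/H\rangle\le NA_N$. It remains to bound $(\beta-\beta_n)d_{n-1}$. This vector vanishes if $r_{n-1}=0$ or $r_n\ge r_{n-1}$. Otherwise, Lemma A.1 gives

$$
(\beta-\beta_n)\|d_{n-1}\|\le\Big(1-\frac{r_n^2}{r_{n-1}^2}\Big)2Hr_{n-1}\le4H(r_{n-1}-r_n)\le4He_n.
$$

The claim follows from (C3).

For PRP and the hybrid, take $q_n=0$. Then $v_n=g_n-\beta_nd_{n-1}$ and $\sum\mathbb E\langle u_n,v_n\rangle\le NA_N$. We claim that $\beta_nr_{n-1}\le2e_n$. This is clear if $e_n\ge r_{n-1}$. Otherwise $r_n\le2r_{n-1}$, and we use $\beta_n\le r_ne_n/r_{n-1}^2$. Therefore,

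$$
\beta_n\|d_{n-1}\|\le2e_n+\beta\cdot\beta_{n-1}\|d_{n-2}\|.
$$

Summing gives $\sum_{n=1}^{N-1}\beta_n\|d_{n-1}\|\le2H\sum_{n=1}^{N-1}e_n$, and (C3) again gives the claim.

(iii) For Algorithm 2, the points $y_n:=\theta_n+a\beta_{n-1}d_{n-1}$ satisfy $y_{n+1}=y_n-ag_n$. Expanding $\|y_{n+1}-\theta\|^2$ and summing gives

$$
\sum_{n<N}\mathbb E\langle y_n-\theta,g_n\rangle\le\frac{\|u_0\|^2}{2a}+\frac{NaK^2}2.
$$

Moreover, $\mathbb E\langle\theta_n-y_n,g_n\rangle\le a\beta HK^2$ by Lemma A.1. Since $\frac12+\beta H\le H^3$, the claim follows. $\square$

### B.2 Outline and proof of Theorems 3.2 and 3.3

Theorem 3.2 is Theorem 3.3(ii) with constant learning rates. We rescale the generator so that $\tau=1$ and verify (10) and (11) in the three cases. Almost sure convergence then follows from an excursion argument like that of [BT00].

*Proof of Theorem 3.3(ii).* Introduce $\tilde\theta=\theta/\sqrt\tau$. This multiplies $F^G$, $g^G$, and $d^G$ by $\sqrt\tau$, leaves the FR parameters unchanged, and changes the generator's learning rate to $b_n$. The constant $\kappa$ becomes $\kappa\sqrt\tau$, while $L$, $\sigma$, and $\delta$ do not increase. The quantity $\|F\|^2$ becomes $\tau\|F^G\|^2+\|F^D\|^2$. We may therefore assume $\tau=1$ and $\kappa\le1/(16H)$.

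Put $p:=\nabla U(z_n)$, so that $\|p\|\le2\|F_n\|$. For Algorithm 1, the vectors (9) satisfy (10) for every choice of $q_n\in[0,H-1]^2$.

*Any rule.* Take $q_n=h_{n-1}-1$, so that $v_n=h_ng_n$. With $\zeta:=g_n-F_n$ and $\bar h:=(H+1)/2$,

$$
\langle p,v_n\rangle=\langle p,h_nF_n\rangle+\bar h\langle p,\zeta\rangle+\langle p,(h_n-\bar h)\zeta\rangle.
$$

By (P1), the first term is at least $\|F_n\|^2-H\kappa\|F_n^G\|\|F_n^D\|\ge\frac12\|F_n\|^2$. The second has mean zero. Since $|h_n^i-\bar h|\le\beta H/2$, the third is at least

$$
-\beta H\|F_n\|\|\zeta\|\ge-\tfrac14\|F_n\|^2-\beta^2H^2\|\zeta\|^2.
$$

Thus (11) holds with $\omega=\beta^2H^2\sigma^2$.

*FR.* Take $q_n$ from Lemma A.4 for both players. Then $\|\epsilon_n\|\le40\sqrt2\,Lb_n\|d_n\|\le60Lb_n\|d_n\|$. Apply Lemma A.3 to each player with $\mu=F_n^i$. It gives a pair $\tilde\Phi$ with $\|\mathbb E_n\bar v_n-\tilde\Phi\|\le7\delta$ and, by (P1),

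$$
\langle p,\tilde\Phi\rangle\ge\tfrac14\|F_n\|^2-2\kappa\|F_n^G\|\|F_n^D\|\ge\tfrac3{16}\|F_n\|^2.
$$

Using $2xy\le x^2/32+32y^2$ twice, we obtain

$$
\begin{aligned}
\mathbb E\langle p,v_n\rangle&\ge\mathbb E\big[\tfrac3{16}\|F_n\|^2-2\|F_n\|(7\delta+60Lb_n\|d_n\|)\big]\\
&\ge\tfrac18\mathbb E\|F_n\|^2-1568\delta^2-115200L^2b_n^2\mathbb E\|d_n\|^2.
\end{aligned}
$$

Since $Lb_n\le10^{-6}$, (11) holds with $\omega=1568\delta^2$.

*Corrected step.* For Algorithm 2, substitution shows that (10) holds with $q_n=\beta_{n-1}$ and $v_n=g_n$. Here $q_n^i\le\beta\le H-1$. Since $\mathbb E\langle p,g_n\rangle=\mathbb E\langle p,F_n\rangle\ge\frac12\mathbb E\|F_n\|^2$, (11) holds with $\omega=0$.

In each case, (12) proves the assertion with $c=16\cdot1568$. $\square$

*Proof of Theorem 3.3(i).* Again let $\tau=1$. Part (ii) gives $\sum b_n\mathbb E\|F_n\|^2<\infty$. By (P3) and Lemma A.1, $\sum b_n^2\mathbb E\|g_n\|^2$ and $\sum b_n^2\mathbb E\|d_n\|^2$ are also finite. Almost surely, therefore:

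- $\sum b_n\|F_n\|^2<\infty$, and hence $\liminf\|F_n\|=0$;
- $b_n\|d_n\|\to0$;
- the $L^2$-bounded martingale $\sum b_n(\|g_n\|-\mathbb E_n\|g_n\|)$ converges.

Fix such an outcome. Both algorithms satisfy $\|z_{n+1}-z_n\|\le b_ns_n$. For $l\ge k\ge1$, (2) gives

$$
\sum_{n=k}^{l-1}b_n\|d_n\|\le H\Big(b_{k-1}\|d_{k-1}\|+\sum_{n=k}^{l-1}b_n\|g_n\|\Big).
$$

Since $\mathbb E_n\|g_n\|\le\|F_n\|+\sigma$, it follows that

$$
\|z_l-z_k\|\le2H\sum_{n=k}^{l-1}b_n(\|F_n\|+\sigma)+o(1)
$$

as $k\to\infty$, uniformly in $l\ge k$.

Given $\varepsilon>0$, let $l(k)$ be the first $l\ge k$ with $\|F_l\|\le\varepsilon$. For $k\le n<l(k)$, we have $\|F_n\|+\sigma\le(\varepsilon^{-1}+\sigma\varepsilon^{-2})\|F_n\|^2$. Hence $\|z_{l(k)}-z_k\|\to0$. As $F$ is Lipschitz, $\limsup\|F_k\|\le\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

### B.3 Proof of Proposition 3.1

(i) We use smoothing and Lindeberg's replacement method. All implied constants are absolute. Fix $e$ and $f$ as in the definition of $\varrho$, and let $\eta>0$. Let $f_\eta$ be the convolution of $f$ with the $N(0,\eta^2I_2)$ density. Then $|f-f_\eta|=O(\eta)$, and the derivatives of $f_\eta$ of order $j=1,2,3$ are $O(\eta^{1-j})$. The function

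$$
\varphi(x):=f_\eta\big(\sqrt{\|x\|^2+\eta^2},\langle x,e\rangle\big)
$$

is thus within $O(\eta)$ of $f(\|x\|,\langle x,e\rangle)$.

Along a unit-speed line, the first argument has the form $\sqrt{(t-t_0)^2+\alpha^2}$ with $\alpha\ge\eta$. Its derivatives of order $j=1,2,3$ are also $O(\eta^{1-j})$. By the chain rule, the third derivative of $\varphi$ along any such line is $O(\eta^{-2})$.

In $F^i(z)+\sum_{j=1}^mX_j/m$, replace $X_j$ by $-X_j$, one term at a time. In the Taylor expansion of $\varphi$ about the sum of the other terms, the linear terms have mean zero and the quadratic terms agree. Each replacement therefore changes $\mathbb E\varphi$ by $O(M^3\eta^{-2}m^{-3})$. Hence $\delta_i=O(\eta+M^3\eta^{-2}m^{-2})$. Take $\eta=Mm^{-2/3}$.

(ii) Let $Y\in\mathbb R^k$. By [Bon20, Theorem 1], the $2$-Wasserstein distance between $m^{-1/2}\sum_{j=1}^mY_j$ and a standard Gaussian vector $Z$ is at most

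$$
14k^{1/4}\big\|\mathbb E[YY^\top\|Y\|^2]\big\|_{\rm HS}^{1/2}m^{-1/2}\le14Q^{5/8}m^{-1/2},
$$

where we used $k^2=(\mathbb E\|Y\|^2)^2\le Q$. Both the noise and its negative are thus within Wasserstein distance $14MQ^{5/8}/m$ of $AZ/\sqrt m$. Hence $\delta_i\le28MQ^{5/8}/m$, and $28\sqrt2\le40$. $\square$

## Appendix C Examples

### C.1 Games with a two time-scale potential

(I) [Minimization] If $\mathcal L_G=\mathcal L_D$ has a Lipschitz gradient and is bounded below, take $U=\mathcal L_G$ and $\kappa=0$.

(II) [Nonconvex–PL minimax] Let $\mathcal L_G=-\mathcal L_D=f$, where $\nabla f$ is $\ell$-Lipschitz. Suppose that $V(\theta):=\max_wf(\theta,w)$ is attained and bounded below, and that $\|\nabla_wf\|^2\ge2\mu(V-f)$ with $k:=\ell/\mu\ge1$. We use two published facts:

- $\nabla V$ is $2k\ell$-Lipschitz and equals $\nabla_\theta f(\theta,w^*)$ for every maximizer $w^*$ [Nou+19, Lemma A.5].
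- Some maximizer lies within $\|\nabla_wf(\theta,w)\|/\mu$ of $w$ [KNS16].

Hence $\|\nabla V-F^G\|\le k\|F^D\|$, and $U=2V-f$ is a potential with $\kappa=2k$.

Suppose also that (P3) holds and that the stochastic gradients satisfy the condition in (P2) with constant $\ell$. Take $\tau=(32Hk)^{-2}$. After the rescaling in Appendix B.2, the potential has a $2\ell$-Lipschitz gradient, so Theorem 3.2 applies to the rescaled game with $L=2\ell$. If $\beta\le1/2$ and $\mathcal E=0$, optimizing $b$ gives $N^{-1}\sum_{n<N}\mathbb E\|\nabla V(\theta_n)\|^2\le\varepsilon^2$ for

$$
N=O\big(k^2\ell\Delta\varepsilon^{-2}+k^4\ell\Delta\sigma^2\varepsilon^{-4}\big).
$$

This equals the complexity of stochastic gradient descent ascent [Yan+22], which is tight for that method under bounded variance [Ha26].

(III) [General-sum games] Let both losses have $\ell$-Lipschitz gradients, and let $\mathcal L_D(\theta,\cdot)$ be $\mu$-strongly convex with minimizer $\lambda(\theta)$. Suppose that $F^G(\theta,\lambda(\theta))=\nabla V(\theta)$ for some $V$ bounded below. That is, against an optimal discriminator, the generator descends some objective. Take $U:=V+\mathcal L_D-\min_w\mathcal L_D$. Then

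$$
\nabla_\theta U=F^G(\theta,\lambda(\theta))+\nabla_\theta\mathcal L_D(\theta,w)-\nabla_\theta\mathcal L_D(\theta,\lambda(\theta)).
$$

Since $\lambda$ is $\ell/\mu$-Lipschitz, $\nabla U$ is Lipschitz. Since $\|w-\lambda(\theta)\|\le\|F^D\|/\mu$, (P1) holds with $\kappa=2\ell/\mu$.

### C.2 Verification of the toy examples

*Example 4.1.* For an integer $p\ge1$, put

$$
S:=\sum_{n=0}^{p-1}(1+\beta+\dots+\beta^n)=pH-O(1),\qquad J:=p+\lfloor S\rfloor+1.
$$

Let $\gamma_0,\dots,\gamma_{J-1}$ consist of $p$ copies of $-K$, then $\lfloor S\rfloor$ copies of $K$, and then $K(S-\lfloor S\rfloor)$. Choose smooth compactly supported functions $\phi$ and $\ell$ on $\mathbb R$ with $|\phi|\le K$ and

$$
\phi(n)=\gamma_n,\qquad n-b\ell'(n)=(n+1)\bmod J\qquad(0\le n<J).
$$

Set $\mathcal L_G=\theta\phi(w)$, $\mathcal L_D=\ell(w)$, $w_0=0$, and $\beta_n^D=0$. The generator then sees the gradients $\gamma_n$ periodically. Let $\beta_n^G=\beta$ if $1\le(n\bmod J)<p$, and let $\beta_n^G=0$ otherwise.

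In each period, the first $p$ directions are positive and sum to $KS$. The others are nonpositive and sum to $-KS$. With $\theta_0=C-aKS$, the iterates are thus periodic and lie in $[C-aKS,C]$. For the comparison point $\theta=0$ and $a\le C/(KS)$, Assumption 3.1 holds and

$$
\lim_NR_N\ge CK\frac{S-p}{J}-aK^2S.
$$

As $p\to\infty$, we have $(S-p)/J\to(H-1)/(H+1)=\beta/(2-\beta)$. Choose $p$ large and then $a$ small. $\square$

*Example 4.2.* Put $s(t):=4\sin^2(t/2)$. The function $(b-s(t))\sin t$ vanishes at $0$ and is at least $\frac34b\cdot\frac32a>ab$ at $t=2a$. Choose $t\in(0,2a)$ where it equals $ab$. Write $s=s(t)$, $u:=e^{-\mathrm it}-1$, and $\phi:=s(\cos t+b/2)/(ab)\in(0,5)$. Since $u^2=-se^{-\mathrm it}$,

$$
u(u+b)=-ab(\mathrm i+\phi).
$$

It follows that $\theta_n:=\sqrt{1+\phi}\,e^{-\mathrm int}$ and $w_n:=-u\theta_n/a$ satisfy

$$
\theta_{n+1}=\theta_n-aw_n,\qquad w_{n+1}=w_n-b\big(w_n-(\mathrm i+|\theta_n|^2-1)\theta_n\big).
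$$

These are the updates of Algorithm 1. Finally, $a\le\sin t\le|u|\le2a$, so $\|\nabla_\theta\mathcal L_G\|=|w_n|\in[1,2\sqrt6]$. $\square$

In the remaining examples, $w_n=0$ for all $n$, and we omit the superscript $G$.

*Example 4.3.* Use the choices of $q_n$ from Appendix B.2. Inequality (12) gives $\mathbb Ey_N^2=O(N)$, and $y_N=-a\sum_{n<N}v_n$. Hence

$$
\frac1N\sum_{n<N}\mathbb Ev_n\to0. \tag{14}
$$

Put $\lambda:=\liminf_NN^{-1}\sum_{n<N}\mathbb E|\theta_n|$. By the Cauchy–Schwarz inequality, $\Lambda\ge\lambda^2$.

(I) For $n\le N-2$, we have $h_n=1$ if $g_n\ge0$, and $h_n\ge1+\beta$ otherwise. Thus $v_n\le g_n-\beta\max\{-g_n,0\}$, and

$$
\mathbb Ev_n\le2\mathbb E|\theta_n|-\frac{\beta\sigma}{\sqrt{2\pi}}.
$$

Also $\mathbb Ev_{N-1}\le\mathbb E|\theta_{N-1}|$. Now (14) gives $\lambda\ge\beta\sigma/\sqrt{8\pi}$.

(II) Let $P_\theta:=\operatorname{law}(\theta+\zeta)$. Lemma A.2(ii) gives $|\Phi(P_\theta)-\Phi(P_0)|\le14|\theta|$. By Lemma A.4,

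$$
|\mathbb Ev_n-\Phi(P_0)|\le14\mathbb E|\theta_n|+40a_n\mathbb E|d_n|. \tag{15}
$$

Lemma A.1 gives $\sum\mathbb E|d_n|\le2\sum(\mathbb E|\theta_n|+m^{-1/2})$. Together with (14), this yields

$$
|\Phi(P_0)|\le15\lambda+80am^{-1/2}.
$$

Since $a\le1/m$, it suffices to prove $\liminf_mm|\Phi(P_0)|>0$.

Let $Z_m:=\sqrt m\,\zeta$, and let $\psi^{(m)}$ solve (7) for the law of $Z_m$. As $B$ is scale invariant, $\Phi(P_0)=m^{-1/2}\mathbb E[Z_m\psi^{(m)}(|Z_m|)]$.

We use the local Edgeworth expansion [Pet75, Chapter VII]. For standardized i.i.d. summands with bounded density, finite third absolute moment, and third moment $\kappa_3$, the density $p_m$ of the normalized sum satisfies

$$
\sup_x(1+|x|^3)\Big|p_m(x)-\frac{e^{-x^2/2}}{\sqrt{2\pi}}\Big(1+\frac{\kappa_3(x^3-3x)}{6\sqrt m}\Big)\Big|=o(m^{-1/2}).
$$

Here $\kappa_3=2$. Since $1\le\psi^{(m)}\le2$, we obtain, for a standard Gaussian $Z$,

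$$
m\Phi(P_0)=\tfrac13\mathbb E[\psi^{(m)}(|Z|)Z^2(Z^2-3)]+o(1).
$$

Because $\mathbb E[Z^2(Z^2-3)]=0$, we may subtract $\psi^{(m)}(\sqrt3)$ from $\psi^{(m)}(|Z|)$. The integrand is then nonpositive, as $\psi^{(m)}$ is nonincreasing. Keeping only the event $|Z|>2$ gives

$$
m\Phi(P_0)\le-\tfrac43\,\mathbb P(|Z|>2)\big(\psi^{(m)}(\sqrt3)-\psi^{(m)}(2)\big)+o(1).
$$

By (7), the last difference is at least $\mathbb E[B(\sqrt3,|Z_m|)-B(2,|Z_m|)]$. This has a positive limit by the central limit theorem. $\square$

*Example 4.4.* The steps $\hat d_n:=a_nd_n$ satisfy (2) with gradients $a_ng_n$ and parameters $\beta_na_n/a_{n-1}\le1/2$. For any horizon, let $h_n\in[1,2]$ be the corresponding weights, and put $\hat y_n:=\theta_n+(h_{n-1}-1)\hat d_{n-1}$. By (3),

$$
\hat y_{n+1}=(1-a_nh_n)\hat y_n+a_nh_n(\hat y_n-\theta_n-\zeta_n).
$$

We claim that $|\hat y_n|\le3$ and $|\hat y_n-\theta_n|\le1$. Both hold at $n=0$. If they hold up to $n$, then $|g_k|\le6$ for $k\le n$, so $|d_n|\le12$ and $|\hat y_{n+1}-\theta_{n+1}|\le12a_n\le1$. The display gives $|\hat y_{n+1}|\le3$. Thus $|\theta_n|\le4$ and $|d_n|\le12$ for all $n$.

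For $P_0=\operatorname{law}\zeta$, equation (7) gives $\psi_{P_0}(1)-\psi_{P_0}(2)\ge\frac23(\frac12-\frac14)=\frac16$. Hence

$$
\Phi(P_0)=\tfrac23\big(\psi_{P_0}(2)-\psi_{P_0}(1)\big)\le-\tfrac19.
$$

Suppose that $\theta_n\to0$ in probability. Then $\mathbb E|\theta_n|\to0$. Inequality (15), whose proof applies to any noise and learning rates, gives $\mathbb Ev_n\to\Phi(P_0)$. With $q_n$ from Lemma A.4, the bounded sequence $y_n:=\theta_n+a_nq_nd_{n-1}$ satisfies

$$
\mathbb Ey_{n+1}-\mathbb Ey_n\ge-a_n\mathbb Ev_n-12(a_n-a_{n+1}).
$$

Since $\sum a_n=\infty$, we obtain $\mathbb Ey_n\to\infty$, a contradiction. $\square$
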